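# THE DIMENSION-FREE CONTRACTION COUNT OF HIGHER ORDER METHODS FOR THE LARGEST EIGENVALUE OF NONNEGATIVE TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Newton, Chebyshev and quartic methods read a tensor $\mathcal A$ of order $m$ only through the contraction $\mathcal Ax^{m-r}$, with $r=2,3,4$ respectively. We determine how many such contractions are needed for the largest H-eigenvalue of a nonnegative tensor when nothing is assumed about its dimension or spectral gap. Fix $2\le r<m$ and a bound on the ratio between the entries of a positive eigenvector. For deterministic methods in exact arithmetic, with only contractions counted, the worst-case number needed for relative error $\delta\to0$ is
$$(1+o(1))\,\frac{\log(1/\delta)}{(r-1)\log\log(1/\delta)}.$$
Thus superlinear convergence is possible uniformly in the dimension and the gap. For $m\ge5$, one quartic contraction is worth three Newton contractions in this sense, rather than two. We also show that, for relative error $1/2$ and a growing bound on the eigenvector, no $r<m$ improves on the power method by more than a squared logarithmic factor.

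**Key words:** *nonnegative tensor, higher order method, superlinear convergence, oracle complexity*

**Mathematics Subject Classification:** *15A18, 15A69, 65F15, 65Y20*

## 1 Introduction

Let $\mathcal A=(a_{i_1\cdots i_m})$ be a real tensor of order $m$ and dimension $n$. It is nonnegative if all its entries are, and semi-symmetric [13] if permuting the last $m-1$ indices does not change them. Its *contraction of order $r$* at $x\in\mathbb R^n$ is the tensor
$$(\mathcal Ax^{m-r})_{i_1\cdots i_r}=\sum_{i_{r+1},\dots,i_m=1}^n a_{i_1\cdots i_m}x_{i_{r+1}}\cdots x_{i_m}.\tag{1.1}$$
An H-eigenpair [14] is a real solution, with $x\neq0$, of $\mathcal Ax^{m-1}=\lambda x^{[m-1]}$, where the power on the right is taken entrywise. Averaging over permutations of the last $m-1$ indices preserves this equation, so all tensors below are semi-symmetric. Then (1.1) is a constant multiple of the derivative of order $r-1$ of $x\mapsto\mathcal Ax^{m-1}$.

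Chang et al. [3] proved that an irreducible nonnegative tensor has a positive eigenvector, and Friedland et al. [6] extended this to weakly irreducible tensors. An eigenvalue of a nonnegative tensor with a positive eigenvector is the largest one [20], and we denote it by $\rho$. Ng et al. [12] computed $\rho$ by a power method. Ni and Qi [13] and Liu et al. [9] gave quadratically convergent methods, and Yang and Ni [19] gave a cubically convergent one. The constants in these rates depend on the tensor. Friedland and Gaubert [5] obtained polynomial-time bounds by geometric programming, and these depend on the dimension. Iteration bounds governed by the range of the solution vector are known for value iteration [1] and for matrix balancing [4], but they are not superlinear.

Yang, Liu and Ni [18] proposed a quartic method based on the following observation. When $m>4$, the cost of an iteration is dominated by contracting the large tensor, and the nested computation of the Jacobian passes through $\mathcal Ax^{m-4}$. The second and third derivatives therefore come almost free. In their experiments, the iteration count hardly changes under diagonal shifts that slow the power method drastically.

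This raises a question: what are the free derivatives worth if the guarantee must hold for every dimension and every spectral gap? For one fixed, nondegenerate problem, a step of order four equals two Newton steps, since $4=2^2$. That comparison concerns a neighborhood of the solution which can shrink with the gap. Lower bounds for methods using derivatives are known for smooth convex minimization [2]. Jang and Ryu [8] showed that derivatives do not accelerate the computation of general smooth contractive fixed points at all. Those lower bounds do not concern nonnegative tensors of fixed order.

We pose the question in the information model of [10, 17]. For $D>0$, let $\mathcal P(m,D)$ be the class of nonnegative tensors of order $m$, of any dimension, that have an eigenpair $\rho>0$, $x^*>0$ with
$$\Big(\max_i x_i^*\big/\min_i x_i^*\Big)^{m-1}\le e^D.$$
This condition only bounds the distance from the usual starting point $\mathbf 1=(1,\dots,1)^T$ to $x^*$.

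A *method* knows $m,n,D,\delta$. It chooses real vectors deterministically and adaptively, receives the exact contractions (1.1), and may store and process them in any way. Let $N_r(D,\delta)$ be the least number of contractions that guarantees an estimate $\hat\rho$ with $|\hat\rho-\rho|\le\delta\rho$ on all of $\mathcal P(m,D)$.

Our main result is that, for fixed $2\le r<m$ and fixed $D>0$,
$$N_r(D,\delta)=(1+o(1))\,\frac{\log(1/\delta)}{(r-1)\log\log(1/\delta)}\qquad(\delta\to0).\tag{1.2}$$
So a contraction of order $r$ is worth $r-1$ Newton contractions, rather than $\log_2r$. We know of no published superlinear bound for this problem that is independent of both the dimension and the gap, even for $r=2$. We also prove, for fixed $2\le r<m$ and large $D$, that
$$c\,D/\log^2D\le N_r(D,1/2)\le\lceil3D\rceil,\tag{1.3}$$
where $c>0$ depends only on $m$. The upper bound in (1.3) comes from the power method. The lower bound shows that the restriction on $x^*$ cannot be dropped.

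Only contractions are counted in these results. The algorithm behind (1.2) solves auxiliary problems with $O(n^r)$ data, and we do not claim that these can be solved cheaply.

## 2 Preliminaries

Put $d=m-1$ and use logarithmic variables $x_i=e^{u_i/d}$. Inequalities between vectors are entrywise, $t_+=\max(t,0)$, and $\operatorname{osc}v=\max_iv_i-\min_iv_i$. For $\alpha=(\alpha_1,\dots,\alpha_d)$ define
$$\xi_{i\alpha}(v)=\frac1d\sum_{l=1}^d(v_{\alpha_l}-v_i),\qquad a_{i\alpha}(u)=a_{i\alpha}e^{\xi_{i\alpha}(u)},$$
$$R_i(u)=\frac{(\mathcal Ax^{d})_i}{x_i^d}=\sum_\alpha a_{i\alpha}(u),\qquad M_{ij}(u)=\frac{(\mathcal Ax^{d-1})_{ij}\,x_j}{x_i^d}=\sum_{\alpha:\,\alpha_1=j}a_{i\alpha}(u).$$
For $\mathcal A\in\mathcal P(m,D)$ we fix $u^*\in[0,D]^n$ with $R_i(u^*)=\rho$ for all $i$.

By Jensen's inequality and semi-symmetry, every convex function $f$ satisfies
$$\sum_\alpha a_{i\alpha}(u)f(\xi_{i\alpha}(v))\le\sum_jM_{ij}(u)f(v_j-v_i),\tag{2.1}$$
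with equality if $f$ is linear.

**Lemma 2.1.** *Let $\mathcal A$ be nonnegative.*

1. *$R_i$ is convex and is unchanged when a multiple of $\mathbf 1$ is added to its argument. If $v\le w$ and $v_i=w_i$, then $R_i(v)\le R_i(w)$.*
2. $\sum_jM_{ij}(u)(v_j-v_i)\le R_i(u+v)-R_i(u)\le\sum_jM_{ij}(u)(e^{v_j-v_i}-1)$.
3. *$M_{ij}(u+v)\ge e^{-\operatorname{osc}v}M_{ij}(u)$, and the same holds for $R_i$.*

*Proof.* We have $a_{i\alpha}(u+v)=a_{i\alpha}(u)e^{\xi_{i\alpha}(v)}$ and $|\xi_{i\alpha}(v)|\le\operatorname{osc}v$. Parts 1 and 3 follow from this and the definition of $\xi_{i\alpha}$. Part 2 follows from $e^t-1\ge t$ and (2.1). □

## 3 An Algorithm of Order $r$ for Computing the Largest Eigenvalue

In Sections 3 and 4 we assume $2\le r<m$ and $\mathcal A\in\mathcal P(m,D)$.

### 3.1 An upper estimate from one contraction

At the current point $u$, define
$$\Psi_i(v)=\sum_\alpha a_{i\alpha}(u)\sum_{s=0}^{r-1}\frac{\xi_{i\alpha}(v)^s}{s!}+\frac{e^{\operatorname{osc}v}}{r!}\sum_jM_{ij}(u)|v_j-v_i|^r.\tag{3.1}$$
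The first term is the Taylor polynomial of degree $r-1$ of $v\mapsto R_i(u+v)$. Contracting $\mathcal Ax^{m-r}$ further with $x$ gives all lower derivatives. Hence $\Psi$ is determined by one contraction of order $r$. Taylor's formula and (2.1) give
$$0\le\Psi_i(v)-R_i(u+v)\le\frac{2e^{\operatorname{osc}v}}{r!}\sum_jM_{ij}(u)|v_j-v_i|^r.\tag{3.2}$$
Regularized Taylor majorants are familiar from [11]. Here the regularization is weighted by $M_{ij}$, so a weak coupling contributes a small error.

We estimate $\rho$ by
$$\lambda(u)=\sup_{v\in[0,D]^n}\ \min_i\ \inf\{\Psi_i(w):w\ge v,\ w_i=v_i\}.\tag{3.3}$$

**Lemma 3.1.** *If $0\le u\le u^*$, then $\rho\le\lambda(u)\le\max_i\Psi_i(y)$ for every $y\in\mathbb R^n$.*

*Proof.* For $v=u^*-u$, every $w$ in (3.3) satisfies $\Psi_i(w)\ge R_i(u+w)\ge R_i(u^*)=\rho$. This proves the first inequality. For the second, given $v$, choose $i$ minimizing $y_i-v_i$ and take $w=y-(y_i-v_i)\mathbf 1$. □

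### 3.2 A comparison step

Let $\omega(t)=(4t)^{r-1}$, and let $\varphi$ solve
$$\varphi'=1-\omega(\varphi),\qquad\varphi(0)=0.$$
On $[0,\infty)$ the function $\varphi$ is concave, with $0<\varphi'\le1$, $0\le\varphi<1/4$ and $\varphi(t)\le t$. Put $\mu=\varphi'(D)>0$. Then $\omega\le1-\mu$ on $[0,\varphi(D)]$.

**Lemma 3.2.** *Suppose $z\ge0$ and $R_j(u+z)=\rho$ for all $j$. Let $v_j=\varphi(z_j)$. Then*
$$\Psi_i(v)\le(1-\omega(v_i))\rho+\omega(v_i)R_i(u)\quad\text{for all }i.$$

*Proof.* Fix $i$, and put $p=\varphi'(z_i)=1-\omega(v_i)$ and
$$b_j=v_i+p(z_j-z_i)-v_j=\int_{z_i}^{z_j}\big(\omega(\varphi(t))-\omega(v_i)\big)\,dt.$$
The integrand has the sign of $t-z_i$. Since $\varphi'\le1$ and $|s^{r-1}-t^{r-1}|\ge|s-t|^{r-1}$ for $s,t\ge0$, a change of variable gives
$$b_j\ge4^{r-1}|v_j-v_i|^r/r.$$
Now $b_i=0$, and $v+b$ differs from $pz$ by a multiple of $\mathbf 1$. Lemma 2.1 therefore gives
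$$R_i(u+v)+e^{-1/4}\sum_jM_{ij}(u)b_j\le R_i(u+pz)\le p\rho+(1-p)R_i(u).$$
The left side is at least $\Psi_i(v)$ by (3.2), because $4^{r-1}(r-1)!\ge4>2\sqrt e$. □

### 3.3 The algorithm

**Algorithm 3.1.**

Step 0. Set $u^0=0$ and $k:=0$.

Step 1. Compute $\mathcal Ax^{m-r}$ at $x_i=\exp(u_i^k/d)$, and form $\Psi$ by (3.1) with $u=u^k$.

Step 2. Set $\lambda_k=\lambda(u^k)$.

Step 3. Let $V_k$ be the compact set of all $v\in[0,\varphi(D)]^n$ satisfying
$$\Psi_i(v)\le(1-\omega(v_i))\lambda_k+\omega(v_i)R_i(u^k)\quad\text{for all }i.$$
For each $i$, set $v_i^k=\min\{v_i:v\in V_k\}$.

Step 4. Set $u^{k+1}=u^k+v^k$ and $k:=k+1$, and return to Step 1.

**Remark 3.3.** The rate is easy to see if $\lambda_k$ is replaced by $\rho$. The excess $(R_i-\rho)_+$ is then multiplied at each step by at most $(4v_i^k)^{r-1}$, while coordinate $i$ rises by at most $D$ in total. By the arithmetic–geometric mean inequality, $k$ steps give a factor of at most $(4D/k)^{(r-1)k}$. Section 4 shows that not knowing $\rho$ costs only a lower order number of steps.

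## 4 Convergence Analysis

Write
$$z^k=u^*-u^k,\quad Z_k=\max_iz_i^k,\quad g_i^k=(R_i(u^k)-\rho)_+,\quad G_k=\max_ig_i^k.$$
By Lemma 2.1(3), $G_0\le e^D\rho$. Up to and including Theorem 4.4, all constants depend only on $r$ and $D$.

**Lemma 4.1.** *Algorithm 3.1 is well defined, $0\le z^{k+1}\le z^k\le D\mathbf 1$, and $\lambda_k\ge\rho$. Moreover,*
$$g_i^{k+1}\le(1-\omega(v_i^k))(\lambda_k-\rho)+\omega(v_i^k)g_i^k,\tag{4.1}$$
$$G_{k+1}\le(1-\mu^2)G_k.\tag{4.2}$$

*Proof.* Suppose $0\le u^k\le u^*$. Lemmas 3.1 and 3.2 show that $0\le\lambda_k-\rho\le(1-\mu)G_k$ and that $\varphi(z^k)\in V_k$. Thus $0\le v^k\le\varphi(z^k)\le z^k$, which continues the induction.

For each $i$, choose $v\in V_k$ with $v_i=v_i^k$. Since $v\ge v^k$, we have $R_i(u^{k+1})\le R_i(u^k+v)\le\Psi_i(v)$. The definition of $V_k$ now gives (4.1). Inserting $\lambda_k-\rho\le(1-\mu)G_k$ and $\omega(v_i^k)\le1-\mu$ gives (4.2). □

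The next lemma shows that the error of $\lambda_k$ is controlled by the coordinates that still have the farthest to rise. A later iterate is used, in the proof only, to isolate those coordinates.

**Lemma 4.2.** *There are constants $C,\Delta_0>0$ with the following property. Let $k\le l$, $\varepsilon>0$, $\tau=Z_l-\varepsilon$, and $Z_k-\tau\le\Delta\le\Delta_0$. Then*
$$\lambda_k-\rho\le C\Delta^{r-1}\max_{i:\,z_i^k\ge\tau}g_i^k+\frac C\varepsilon\max_{i:\,z_i^l\ge\tau}g_i^l.$$

*Proof.* Choose $C_1\ge1$ so that
$$e^q-1+e^{4D+2}|s+q|^r\le q+C_1q^2+C_1|s|^r\qquad(|s|\le D,\ -2\le q\le2D),\tag{4.3}$$
and so that the last term can be omitted when $q=2D$. This is possible because $r\ge2$ and $D>0$. Put
$$h=\frac1{4C_1},\qquad Y=2e^{2D/h},\qquad\beta=\frac{C_1Y}h,\qquad\Delta_0=\beta^{-1/r}.$$
Write $z=z^k$ and $M_{ij}^*=M_{ij}(u^*)$, and define
$$y_j=1+\frac{Y^2}\varepsilon(Z_l-z_j^l)+\beta\big(\Delta^r-(z_j-\tau)_+^r\big)\ge1.$$

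Fix $v\in[0,D]^n$, and let $i$ minimize $z_i+h\log y_i-v_i$. At an index $j$ with $z_j^l=Z_l$ we have $y_j\le2$. Comparison with that index gives $y_i\le Y$. On the other hand, $z_j^l<\tau$ implies $y_j>Y^2$. In particular, $z_i\ge z_i^l\ge\tau$.

Let $q_j$ be the point of $[-2h,2D]$ nearest to $h\log(y_j/y_i)$, and put
$$w_j=v_i+z_j-z_i+q_j.$$
Then $w_i=v_i$. We also have $w_j\ge v_j$. If $q_j<2D$, this follows from the choice of $i$. If $q_j=2D$, it follows from $z,v\in[0,D]^n$. Thus $w$ is allowed in (3.3), and it remains to bound $\Psi_i(w)$.

We use two properties of $q$. First, $z_j<\tau$ implies $z_j^l<\tau$, hence $y_j/y_i>Y$ and $q_j=2D$. Second,
$$q_j+C_1q_j^2=h\Big[\Big(1+\frac{q_j}{2h}\Big)^2-1\Big]\le h\Big(\frac{y_j}{y_i}-1\Big).\tag{4.4}$$
This is clear if $q_j=-2h$. Otherwise $q_j\le h\log(y_j/y_i)$, and it follows from $1+t\le e^t$.

Up to a multiple of $\mathbf 1$, the vector $u^k+w$ equals $u^*+q$. Also $\operatorname{osc}w\le3D+2$ and $M_{ij}(u^k)\le e^DM_{ij}^*$. By (3.2), Lemma 2.1(2), (4.3) and (4.4),
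$$\begin{aligned}\Psi_i(w)-\rho&\le\sum_jM_{ij}^*\big(e^{q_j}-1+e^{4D+2}|z_j-z_i+q_j|^r\big)\\&\le\frac h{y_i}\sum_jM_{ij}^*(y_j-y_i)+C_1S,\end{aligned}\tag{4.5}$$
where $S=\sum_{j:\,z_j\ge\tau}M_{ij}^*|z_j-z_i|^r$.

Lemma 2.1(2), applied at $u^*$, gives
$$\sum_jM_{ij}^*(z_i-z_j)\le g_i^k,\qquad\sum_jM_{ij}^*(z_i^l-z_j^l)\le g_i^l.\tag{4.6}$$
For $s\ge0$, the quantity $t_+^r-s^r-rs^{r-1}(t-s)$ is nonnegative for all $t$, and it is at least $|t-s|^r$ for $t\ge0$. Apply this with $s=z_i-\tau$ and $t=z_j-\tau$. Together with (4.6), it yields
$$\sum_jM_{ij}^*(y_j-y_i)\le\frac{Y^2}\varepsilon g_i^l+r\beta\Delta^{r-1}g_i^k-\beta S.$$
Since $1\le y_i\le Y$, the term $-\beta S$ absorbs $C_1S$ in (4.5). Hence
$$\Psi_i(w)-\rho\le hr\beta\Delta^{r-1}g_i^k+hY^2g_i^l/\varepsilon.$$
As $v$ was arbitrary and $z_i\ge z_i^l\ge\tau$, the lemma follows. □

For $\varepsilon>0$, introduce the weighted excess
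$$\gamma_k=\max_i\,g_i^k\,e^{(z_i^k-Z_k)/\varepsilon},\qquad\text{so that}\qquad e^{-D/\varepsilon}G_k\le\gamma_k\le G_k.\tag{4.7}$$

**Lemma 4.3.** *There are constants $C_2,\Delta_1>0$, with $C_2\Delta_1^{r-1}\le1/2$, such that the following holds. If $k\le j\le l$ and $\Delta=Z_k-Z_l+\varepsilon\le\Delta_1$, then*
$$\gamma_j\le2e^{2\Delta/\varepsilon}\big(C_2\Delta^{r-1}\big)^{j-k}\gamma_k+\frac{C_2}\varepsilon\gamma_l.$$

*Proof.* Take $C_2=2eC+2(r-1)!\,4^{r-1}$, and choose $\Delta_1\le\Delta_0$ with $C_2\Delta_1^{r-1}\le1/2$. Put
$$a=C_2\Delta^{r-1},\qquad\tau=Z_l-\varepsilon,\qquad E=e^{\Delta/\varepsilon}\gamma_k,\qquad B=eC\gamma_l/\varepsilon.$$
For $k\le j\le l$, let $t_j=\max\{g_i^j:z_i^j\ge\tau\}$. Then $t_k\le E$ and $t_l\le e\gamma_l$. Lemma 4.2 gives $\lambda_j-\rho\le C\Delta^{r-1}t_j+B$.

If $j<l$ and $z_i^{j+1}\ge\tau$, then $z_i^j\ge\tau$ and $v_i^j\le\Delta$. Hence (4.1) gives $t_{j+1}\le at_j+B$. Since $a\le1/2$, we obtain
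$$t_j\le a^{j-k}E+2B,\qquad\lambda_j-\rho\le a^{j+1-k}E+2B.\tag{4.8}$$

To include the remaining coordinates, put
$$s_j=\max_i\,(g_i^j-2B)_+\,e^{(z_i^j-Z_k)/\varepsilon}.$$
For $t\ge0$ we have $\omega(t)e^{-t/\varepsilon}\le(r-1)!\,(4\varepsilon)^{r-1}\le a/2$, because $\varepsilon\le\Delta$. Subtract $2B$ from both sides of (4.1), and use (4.8) and $z^{j+1}=z^j-v^j$. This gives
$$s_{j+1}\le a^{j+1-k}E+\tfrac a2s_j.$$
Since $s_k\le E$, induction gives $s_j\le2a^{j-k}E$. Finally, $\gamma_j\le e^{\Delta/\varepsilon}s_j+2B$, which proves the lemma. □

**Theorem 4.4.** *Let $2\le r<m$, $D>0$ and $L=\log(1/\delta)$. For sufficiently small $\delta$ there is a number*
$$K=\frac L{(r-1)\log L}\Big(1+O\Big(\frac{\log\log L}{\log L}\Big)\Big),$$
*depending only on $r,D,\delta$, such that for every $\mathcal A\in\mathcal P(m,D)$ and every $k\ge K$, Algorithm 3.1 satisfies*
$$\rho\le\lambda_k\le\max_iR_i(u^k)\le(1+\delta)\rho.$$

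*Proof.* The first two inequalities follow from Lemma 3.1 with $y=0$. For the third, set
$$\varepsilon=\frac{\log^2L}L,\qquad P=e^{\log^2L},\qquad Q=\Big\lceil\frac{L+D+D/\varepsilon}{\log P}\Big\rceil.$$
For large $L$ we have $P\ge2C_2/\varepsilon$. Let $k_p$ be the first index $k$ with $\gamma_k\le e^D\rho P^{-p}$. These indices are finite by (4.2), they are nondecreasing in $p$, and $k_0=0$. By (4.2) and (4.7), $G_k\le\delta\rho$ for all $k\ge k_Q$. It remains to bound $k_Q$.

For $0\le p<Q$, put
$$n_p=k_{p+1}-k_p,\qquad W_p=Z_{k_p}-Z_{k_{p+2}}+\varepsilon.$$
Since $Z_k$ is nonincreasing and lies in $[0,D]$,
$$\sum_{p<Q}W_p\le2D+Q\varepsilon=O(1).\tag{4.9}$$
Consequently only $O(1)$ indices have $W_p>\Delta_1$. For each of them, (4.2) and (4.7) give
$$n_p\le1+\mu^{-2}(D/\varepsilon+\log P)=O(L/\log^2L).$$

Now suppose $W_p\le\Delta_1$ and $n_p\ge1$, and put $a_p=C_2W_p^{r-1}\le1/2$. Apply Lemma 4.3 with $k=k_p$, $j=k_{p+1}-1$ and $l=k_{p+2}$. We obtain
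$$P^{-p-1}<2e^{2W_p/\varepsilon}a_p^{n_p-1}P^{-p}+\tfrac12P^{-p-1},$$
and therefore
$$n_p\le1+\frac{2W_p}{\varepsilon\log2}+\frac{\log(4P)}{\log(1/a_p)}.\tag{4.10}$$
By (4.9), the first two terms sum over $p$ to $O(L/\log^2L)$.

At most $O(L/\log^4L)$ indices have $W_p>(\log^4L)/L$. Their third terms also sum to $O(L/\log^2L)$. For all other indices,
$$\log(1/a_p)\ge(r-1)\log L-O(\log\log L).$$
Since $Q\log(4P)=L+O(L/\log^2L)$, summing (4.10) gives the required bound on $k_Q$. □

The algorithm also has order at least $r$ in the usual sense. Recall that $\mathcal A$ is weakly irreducible when the matrix $(M_{ij}(0))$ is irreducible.

**Theorem 4.5.** *Let $2\le r<m$, and let $\mathcal A\in\mathcal P(m,D)$ be weakly irreducible. There is a constant $H$, depending on $\mathcal A$, such that*
$$\operatorname{osc}(u^k-u^*)\le HG_k,\qquad G_{k+1}\le2(4H)^{r-1}G_k^r.$$

*Proof.* By irreducibility, $\max_i\sum_jM_{ij}(u^*)(z_i-z_j)>0$ for every nonconstant $z$. By homogeneity and compactness, this maximum is at least $(\operatorname{osc}z)/H$ for some $H$. The first inequality now follows from (4.6).

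Apply Lemma 3.2 to $z=z^k-(\min_iz_i^k)\mathbf 1$, whose entries lie in $[0,HG_k]$. As in Lemma 4.1, we get $v_i^k\le HG_k$ and $\lambda_k-\rho\le(4HG_k)^{r-1}G_k$. Then (4.1) gives the second inequality. □

## 5 Worst-Case Test Problems

In place of numerical experiments, we construct test problems on which every method is slow. They are built while the method runs, following the resisting oracle idea of [10]. The first family has a hierarchy of weak couplings, as in the nearly decomposable systems of [16]. Each tensor is specified by the polynomials $(\mathcal Ax^d)_i$, which we call its rows.

**Lemma 5.1.** *Suppose $(b+1)^{2k}<e^{b/8}$, and let at most $b^{k-1}$ subspaces of $\mathbb R^b$ be given, each of dimension at most $k+1$. There is $\sigma\in\{-1,1\}^b$ such that each of these subspaces $V$ admits a vector $w\in[-1,1]^b$ with $w\perp V$ and $w^T\sigma\ge b/4$.*

*Proof.* The sets $\{j:v_j>0\}$, $v\in V$, form a family of VC dimension at most $\dim V$. By the Sauer–Shelah lemma there are at most $(b+1)^{k+1}$ of them.

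Choose $\sigma$ uniformly at random. By Hoeffding's inequality [7], the set $\{j:\sigma_j=1\}$ differs from a given set in fewer than $b/4$ places with probability at most $e^{-b/8}$. Hence some $\sigma$ differs from all these sets, for all the subspaces, in at least $b/4$ places. Its $\ell_1$ distance from each $V$ is then at least $b/4$, and duality between $\ell_1$ and $\ell_\infty$ gives $w$. □

**Theorem 5.2.** *Let $2\le r<m$ and $D>0$. There is $c=c(m,D)>0$ such that for every $k\ge1$ there is a dimension $n=e^{O(k\log(k+1))}$ with the following property. Every deterministic method using at most $k$ contractions of order $r$ has relative error at least*
$$(c/k)^{(r-1)k+1}$$
*on some irreducible tensor of dimension $n$ in $\mathcal P(m,D)$.*

*Proof.* Choose $b=O(k\log(k+1))$ as in Lemma 5.1, and index the coordinates by $\{1,\dots,b\}^k$. Let $\ell(i,s)$ be the line of $b$ indices that agree with $i$ outside position $s$. For a line $\ell$, let $\bar x_\ell$ be the mean of $x$ on $\ell$. Let $f_\ell(x)=b^{-1}w_\ell^T(x|_\ell)$, where $w_\ell\in[-1,1]^b$ will be chosen. Put
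$$\varepsilon=\frac{\min(D,1)}{8dk},\qquad\theta=\frac{\varepsilon^{r-1}}{24d\,8^r},$$
and consider
$$(\mathcal Ax^d)_i=\nu_ix_i^d+\sum_{s=1}^k\theta^{s-1}\Big(\bar x_{\ell(i,s)}^{\,d}+c_{is}\,f_{\ell(i,s)}(x)^r\,\bar x_{\ell(i,s)}^{\,d-r}\Big).\tag{5.1}$$
If $\nu_i\ge0$ and $|c_{is}|\le1/2$, this tensor is nonnegative. It is also irreducible, since $a_{ij\cdots j}>0$ whenever $i$ and $j$ lie on a common line.

We may assume that the method makes exactly $k$ queries. When query $s$ arrives, associate with each line in direction $s$ the span of $\mathbf 1$ and the restrictions of queries $1,\dots,s$ to that line. Lemma 5.1 supplies $\sigma^s$ and the vectors $w_\ell$ for these lines. The eigenvector will be
$$x_i^*=\prod_{s=1}^k(1+\varepsilon\sigma_{i_s}^s).$$
For $\ell=\ell(i,s)$, define
$$\kappa_{is}=(\bar x_\ell^*/x_i^*)^d,\qquad\eta_{is}=f_\ell(x^*)/\bar x_\ell^*.$$
On $\ell$, the vector $x^*$ is proportional to $\mathbf 1+\varepsilon\sigma^s$. Hence $\kappa_{is}$ and $\eta_{is}$ are determined as soon as query $s$ has arrived. Using $\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon$, we find
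$$d\log\frac{\max_ix_i^*}{\min_ix_i^*}\le D,\qquad\frac12\le\kappa_{is}\le2,\qquad|1-\kappa_{is}|\le6d\varepsilon,\qquad\eta_{is}\ge\frac\varepsilon8.$$
Set
$$\nu_i=2-\kappa_{i1},\qquad c_{is}=\frac{\theta(1-\kappa_{i,s+1})}{\kappa_{is}\eta_{is}^r}\quad(s<k),\qquad c_{ik}=\pm\frac{\theta\varepsilon}{\kappa_{ik}\eta_{ik}^r},$$
with the same sign for all $i$. The bounds above give $\nu_i\ge0$ and $|c_{is}|\le1/2$.

Query $s$ can be answered when it arrives. At that time $\nu_i$ and $c_{i1},\dots,c_{i,s-1}$ are determined. Each remaining coefficient multiplies a power $f_\ell^r$ whose linear form will vanish at query $s$. Such a term contributes nothing to the derivative of order $r-1$ there. In particular, both choices of the final sign give the same answers.

Substituting $x^*$ in (5.1), the terms cancel in pairs and leave
$$\frac{(\mathcal A(x^*)^d)_i}{(x_i^*)^d}=2+\sum_{s=2}^k\theta^{s-1}\pm\theta^k\varepsilon\quad\text{for all }i.$$
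Thus both tensors belong to $\mathcal P(m,D)$. Their largest eigenvalues are at most $3$ and differ by $2\theta^k\varepsilon$. On one of them the relative error is at least
$$\frac{\theta^k\varepsilon}3\ge\Big(\frac\varepsilon{24d\,8^r}\Big)^{(r-1)k+1}.\qquad\square$$

**Corollary 5.3.** *Formula (1.2) holds for all fixed $2\le r<m$ and $D>0$. In particular, if $m\ge5$, then $N_2(D,\delta)/N_4(D,\delta)\to3$ as $\delta\to0$.*

*Proof.* Theorem 4.4 gives the upper bound. In particular, $N=N_r(D,\delta)\le cL$ for large $L=\log(1/\delta)$. Theorem 5.2 then gives
$$L\le((r-1)N+1)\log(N/c)\le((r-1)N+1)\log L,$$
which is the lower bound. □

The second family of test problems concerns a distant starting point.

**Theorem 5.4.** *For fixed $2\le r<m$, the bounds (1.3) hold for all sufficiently large $D$.*

*Proof.* The map $x\mapsto(\mathcal Ax^d)^{[1/d]}$ is monotone and homogeneous. By comparison with multiples of $x^*$, its $k$th iterate from $\mathbf 1$ satisfies $e^{-D}\rho^k\le x_1^d\le e^D\rho^k$. Taking $k=\lceil3D\rceil$ and $\hat\rho=x_1^{d/k}$ gives the upper bound. This is the standard estimate for value iteration [1].

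For the lower bound, let $k\ge2$, and put
$$t=\lceil d\log(4k)\rceil,\qquad b=8dkt,\qquad T=kt+2,\qquad H=\big(4^Tb^t(4b^d)^{kt}\big)^2.$$

*The tensor.* Take a node $o$ and layers $I_1,\dots,I_{k+1}$, each with $b^t$ nodes. For $s\le k$, make each node of $I_{s+1}$ the root of a complete $b$-ary tree of depth $t$. This tree has leaves $I_s$ and its own inner nodes. The rows are as follows.

- A node with set of children $J$ has row $(\sum_{j\in J}x_j)^d-\sum_{j\in J}x_j^d$.
- The node $o$ has row $\sum_{j\in I_{k+1}}x_j^d$.
- The nodes of $I_1$ have row $x_o^d$, except for one node $p_1$, whose row is $Hx_o^d$.

*Invisible modifications.* After $s\le k$ queries, each child of a given node has a vector of $s$ queried values. Choose a set $J_1$ of children whose vectors form a basis of maximal volume for the span of these vectors. Remove it and repeat, obtaining disjoint sets $J_1,\dots,J_d$, each of size at most $k$. Call the remaining children *free*.

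Let $j$ be a free child. By Cramer's rule, for each $h\le d$ there is a linear form $f_h$ in the variables of $J_h$, with coefficients in $[-1,1]$, that equals $x_j$ at all $s$ queries. Add $\frac12\prod_{h=1}^d(x_j-f_h)$ to the row. This does not change the first $s$ answers, because $r\le d$. It introduces the term $\frac12x_j^d$, introduces no other pure power, and changes every other coefficient by at most $1/2$. So the row remains nonnegative.

Call $(p,p')\in I_s\times I_{s+1}$ *admissible* if, after query $s$, the path from the root $p'$ to the leaf $p$ uses only free children. To *activate* this pair means to make the above modification at each of the $t$ steps of the path.

*The answers.* In each tree, the fraction of inadmissible leaves is at most $tdk/b=1/8$. Hence at least three quarters of the nodes $p\in I_s$ are admissible with at least half of $I_{s+1}$. When query $s$ arrives, choose such a node $p_s$. For $s>1$, choose it so that $(p_{s-1},p_s)$ is also admissible, which is possible since $3/4+1/2>1$, and activate that pair. Then answer the query.

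After $k$ queries, choose an admissible pair $(p_k,p_{k+1})$. The tensors $\mathcal A_+$ and $\mathcal A_-$, with and without this last activation, both agree with all the answers.

*The eigenvalues.* For either tensor, start with $x_o=1$ and evaluate the rows level by level, setting $x_j^d$ equal to row $j$. Call $x_j^d$ the value of $j$, and let $W$ be the resulting value of the row of $o$. The coefficients of each tree row sum to a number in $[1,2b^d]$. Hence $W$ and all values lie in $[1,U]$, where $U=b^t(2b^d)^{kt}H$.

The cycle has $T$ levels, with $o$ at level $0$. Dividing the values at level $h$ by $W^{h/T}$ therefore produces a positive eigenvector with eigenvalue $W^{1/T}$. In particular, both tensors belong to $\mathcal P(m,2\log U)$, and $\log U=O(k\log^2k)$.

Following the activated paths gives $W_+\ge2^{-kt}H$. To bound $W_-$, put
$$B_s=\big((2b^d)^tH^{1/(4k)}\big)^{s-1}.$$
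We claim that $p_s$ has value at most $B_sH$, and that all other nodes of $I_s$ have value at most $B_s$. This holds for $s=1$. Assume it holds for $s$. An unmodified row contains no pure power. Induction on the height therefore shows that the root of an unmodified tree has value at most
$$b^{dt}B_sH^{(1-1/d)^t}\le B_{s+1}.$$
The root of a modified tree has value at most $(2b^d)^tB_sH\le B_{s+1}H$. This proves the claim.

In $\mathcal A_-$, no tree of the last stage is modified, so $W_-\le b^tB_{k+1}$. By the choice of $H$, we have $W_+/W_-\ge4^T$. The two largest eigenvalues thus differ by a factor of at least $4$, and no number approximates both with relative error $1/2$. Taking $k$ to be a sufficiently small multiple of $D/\log^2D$ completes the proof. □

For $m\ge5$, both lower bounds apply to the quartic method of [18], provided that each trial point of its line search is counted as a contraction. We do not claim that this method attains (1.2). The optimal error $k^{-(1+o(1))(r-1)k}$ has the same shape as the superlinear bounds for quasi-Newton methods in [15], although those bounds depend on the dimension and the condition number. We have not determined the joint dependence of $N_r$ on $D$ and $\delta$, the effect of randomization, or whether (1.2) can be attained with inexpensive auxiliary problems.
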